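# Asymptotic Normality of Stochastic Approximation for Convex Plateaus and Nonsmooth Convex Programs under Almost Every Bias

Claude

*Autonomous unpublished manuscript*

A regression function vanishes on a convex body $K\subset\mathbf R^d$, points away from $K$ outside it, and grows at least linearly. We prove that the continuous procedure with a vanishing bias $\delta(t)c$ and Sorour's power gains is asymptotically normal for almost every vector $c$. The same is proved for the projected stochastic subgradient procedure on $K$ with power gains, for every finite convex objective and almost every constant bias. The noise covariance is assumed to converge, and the limit may be degenerate. No smoothness or algebraic structure is required of $K$ or of the objective.

## 1. INTRODUCTION

Let $r:\mathbf R^d\to\mathbf R^d$ be observed with white noise, and let $X(t)$ solve

$$\mathrm dX(t)=-a(t)\big[(r(X(t))-\delta(t)c)\,\mathrm dt+\sigma(t,X(t))\,\mathrm d\zeta(t)\big].\tag{1.1}$$

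For $d=1$, $c=1$ this is the procedure of Sorour [14], a continuous form of that of Friedman [10]. The bias carries the process across a plateau $\{r=0\}$ to its edge $\theta$. Sorour proved convergence in this situation. His limit law, however, requires a positive two-sided derivative at $\theta$, and so excludes the plateau.

The obstacle is a general one. The classical proofs of asymptotic normality [9], [12] linearize the regression function at $\theta$. This cannot be done at the edge of a plateau, at a kink, or on the boundary of a constraint set. The same obstacle arises for the projected subgradient procedure

$$X_{n+1}=\Pi\big(X_n-a_n(v_n-c+\xi_{n+1})\big),\qquad v_n\in\partial f(X_n),\tag{1.2}$$

which minimizes $f(x)-\langle c,x\rangle$ over a convex set $K$.

Duchi and Ruan [7] obtained asymptotic normality under smooth constraints, for a procedure that identifies the active ones. Davis, Drusvyatskiy and Jiang [5] obtained it for averaged projected and proximal procedures. Both works need a smooth active manifold through $\theta$. For semialgebraic convex programs such a manifold exists for almost every $c$ [2]. For general convex programs it need not exist.

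We show that no manifold is needed. Let $K$ be compact and convex with nonempty interior, and let $f$ be finite and convex. Under the conditions of Section 3 on the gains and the noise, the following hold for every $c$ outside a null set that depends only on $K$ and $f$.

- The error of (1.2) equals that of a linear recursion up to $o(\sqrt{a_n})$ in mean, and is asymptotically normal (Theorems 5.2 and 6.1).
- If $r$ points away from its plateau $K$ and grows at least linearly, then (1.1) is asymptotically normal at the rate $\sqrt{a(t)/\delta(t)}$. The limit does not depend on $r$ (Theorem 6.2).

The limit is carried by the range of the derivative of the map $c\mapsto\theta$. For a plateau on the line this derivative is zero, and we find an exponential law on a finer scale (Theorem 6.3).

Differentiability of $c\mapsto\theta$ holds almost everywhere, but it is not sufficient (Example 6.1). The set in which the process fluctuates may change its thickness along its length, and this alters the effective drift. The main step, Theorem 4.1, rules this out for almost every $c$. It uses the engulfing property of Macbeath regions [8], and a covering argument of the kind developed for sections of convex functions in [4]. The resulting splitting of $\mathbf R^d$ refines the $\mathcal{VU}$-decomposition of [11].

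## 2. BASIC ASSUMPTIONS AND NOTATIONS

Lebesgue measure is denoted by $|\cdot|$, the convex conjugate by $*$, and positive constants by $C$.

(i) $K\subset\mathbf R^d$ is compact and convex, and contains a ball with centre $k_0$ and radius $\rho>0$. The projection onto a closed convex set $Z$ is $\Pi_Z$, and $\Pi=\Pi_K$.

(ii) $f:\mathbf R^d\to\mathbf R$ is convex; for (1.1) we take $f=0$. Put $F=f$ on $K$, $F=\infty$ outside $K$, and $g=F^*$. The function $g$ is convex and Lipschitz.

(iii) We call $g$ twice differentiable at $u$ if, for a symmetric matrix $H(u)$,

$$g(u+v)=g(u)+\langle\nabla g(u),v\rangle+\tfrac12\langle H(u)v,v\rangle+o(|v|^2).\tag{2.1}$$

We then put $\Phi(u)=\partial F(\nabla g(u))$. This closed convex set contains $u$, and $g$ is affine on it.

(iv) If (2.1) holds at $c$, write $\theta=\nabla g(c)$ and $H=H(c)$. Thus $\theta$ is the unique minimizer of $F-\langle c,\cdot\rangle$. Let $P$ be the orthogonal projection onto the range of $H$, and $H^+$ the pseudoinverse. Since $g$ is Lipschitz, there is $\Lambda=\Lambda(c)>0$ with

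$$g(c+v)\le g(c)+\langle\theta,v\rangle+\tfrac12\Lambda|v|^2\quad\text{for all }v.\tag{2.2}$$

Hence $\|H\|\le\Lambda$ and, by conjugation,

$$F_\varepsilon(y):=\frac{F(\theta+\varepsilon y)-F(\theta)-\varepsilon\langle c,y\rangle}{\varepsilon^2}\ge\frac{|y|^2}{2\Lambda}.\tag{2.3}$$

(v) Let $\Gamma$ be a covariance matrix. In an orthonormal eigenbasis of $H$ with eigenvalues $h_i$, put

$$m_{ij}=\frac{h_ih_j}{h_i+h_j}\quad(0/0=0),\qquad \Sigma_{ij}=m_{ij}\Gamma_{ij}.\tag{2.4}$$

Equivalently, $\Sigma=\int_0^\infty e^{-sH^+}P\Gamma Pe^{-sH^+}\mathrm ds$.

(vi) In (1.1), $\zeta$ is a standard Wiener process, and $r,\sigma$ are continuous and locally Lipschitz in $x$. Both procedures start at time $1$ from a nonrandom point, which for (1.2) lies in $K$. All processes are adapted to a filtration $\mathfrak F$.

## 3. CONDITIONS AND PRELIMINARIES

*Conditions on the regression function*

**R1:** $\langle r(x),x-k\rangle\ge0$ for all $x\in\mathbf R^d$ and $k\in K$.

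**R2:** $\langle r(x),x-\Pi x\rangle\ge\kappa|x-\Pi x|^2$ for some $\kappa>0$ and all $x$.

Together these imply $\{r=0\}=K$. The function $r$ need not be monotone or a gradient.

*Conditions on the gains*

**A1:** $a(t)=at^{-\alpha}$ and $\delta(t)=\delta t^{-\gamma}$, where $a,\delta>0$, $\frac12<\alpha<\frac23$ and $\frac\alpha2<\gamma<1-\alpha$.

**A2:** $a_n=an^{-\alpha}$, where either $0<\alpha<1$ and $a>0$, or $\alpha=1$ and $a>\Lambda$.

Condition **A1** is the one used in [14].

*Conditions on the noise*

**C1:** $|\sigma(t,x)|^2\le C(1+|x|^2)$.

**C2:** $\sigma(t,x)\to\sigma_0$ as $t\to\infty$, $x\to\theta$. We put $\Gamma=\sigma_0\sigma_0^T$.

**C3:** $\mathsf E(\xi_{n+1}\mid\mathfrak F_n)=0$, and the variables $|\xi_n|^2$ are uniformly integrable.

**C4:** $\mathsf E(\xi_{n+1}\xi_{n+1}^T\mid\mathfrak F_n)$ converges in probability to a nonrandom $\Gamma$.

We use two known results. The first combines theorems of Alexandrov [1] and of Drusvyatskiy and Lewis [6].

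**Theorem 3.1.** For almost every $u$, the function $g$ is twice differentiable at $u$, and $u$ lies in the relative interior of $\Phi(u)$.

Functions $G_n$ *epi-converge* to $G$ if $\liminf G_n(\omega_n)\ge G(\omega)$ whenever $\omega_n\to\omega$, and for each $\omega$ some such sequence has $G_n(\omega_n)\to G(\omega)$. The second result is contained in [13, Theorems 7.6, 7.17, 11.34].

**Theorem 3.2.** Let $G_n$ be closed convex functions with $G_n\ge0=G_n(0)$. A subsequence epi-converges to a closed convex $G$, and along it $G_n^*$ epi-converges to $G^*$. Each convergence is uniform on compact subsets of the interior of the domain of the limit.

## 4. THE GEOMETRY AT A TYPICAL MINIMIZER

In this section $\varepsilon$ ranges over $1,\frac12,\frac14,\dots$. Define the symmetric convex set

$$N(c,\varepsilon)=\{v:\ g(c+v)+g(c-v)-2g(c)\le\varepsilon^2\}.$$

For fixed $c$ it is bounded uniformly in $\varepsilon$. Indeed, $F$ is bounded on the ball in (i), so $g(c+v)+g(c-v)\ge2\rho|v|-C$.

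For an integer $m\ge1$, let $R_m(c,\varepsilon)$ be the set of $u$ such that $s\mapsto g(c+s(u-c))$ is within $m\varepsilon^2$ of an affine function on $[-1/m,1+1/m]$. This set is closed and increases with $\varepsilon$. The relation $u\in R_m(c,\varepsilon)$ is symmetric in $u$ and $c$.

**Lemma 4.1.** Let $\mathcal B$ be measurable and $\beta>0$. The set of $c$ such that $|\mathcal B\cap R_m(c,\varepsilon)|>\beta|N(c,\varepsilon)|$ for some $\varepsilon$ has outer measure at most $C(m,d)|\mathcal B|/\beta$.

Proof. Put $q=(m+1)(4m+1)$. We first show that $u\in R_m(c,\varepsilon)$ implies

$$u-c\in qN(c,\varepsilon),\qquad N(c,\varepsilon)\subset qN(u,\varepsilon).\tag{4.1}$$

The second difference $\Delta_vg(c)=g(c+v)+g(c-v)-2g(c)$ is convex in $v$ and vanishes at $v=0$. So the first assertion follows from $\Delta_{(u-c)/m}\,g(c)\le4m\varepsilon^2$.

For the second, write $u=\lambda c+(1-\lambda)u'$ with $\lambda=1/(m+1)$ and $u'=u+(u-c)/m$. For $v\in N(c,\varepsilon)$, convexity gives

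$$\Delta_{\lambda v}g(u)\le\lambda\Delta_vg(c)+2[\lambda g(c)+(1-\lambda)g(u')-g(u)]\le(1+4m)\varepsilon^2 .$$

This proves (4.1).

Now attach an admissible $\varepsilon$ to each $c$ in the set to be estimated. Going through the values of $\varepsilon$ in decreasing order, select a maximal disjoint family of the sets $R_m(c_i,\varepsilon_i)$. It is countable. Each $R_m(c,\varepsilon)$ meets a selected set with $\varepsilon_i\ge\varepsilon$, at some point $u$. Then $u\in R_m(c,\varepsilon_i)$ as well, and (4.1) gives $c\in c_i+2q^2N(c_i,\varepsilon_i)$. Finally, $\sum_i|N(c_i,\varepsilon_i)|\le|\mathcal B|/\beta$ by disjointness. ∎

The functions $H(u)$, $\dim\Phi(u)$ and $\operatorname{dist}(v,\Phi(u))$, for rational $v$, are measurable in $u$. By the theorems of Lusin and Egorov there are closed sets $L_j$ with $|\mathbf R^d\setminus L_j|\le4^{-j}$, on which all these functions are continuous and (2.1) holds locally uniformly. In particular, if $u_n\to u$ within $L_j$, every point of $\Phi(u)$ is a limit of points of $\Phi(u_n)$.

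We call $c$ **regular** if it has the two properties in Theorem 3.1 and, for every $m$,

$$\lim_{j\to\infty}\ \sup_\varepsilon\frac{|R_m(c,\varepsilon)\setminus L_j|}{|N(c,\varepsilon)|}=0.\tag{4.2}$$

Lemma 4.1 with $\beta=2^{-j}$ and the Borel–Cantelli lemma show that *almost every $c$ is regular*.

**Theorem 4.1.** Let $c$ be regular and $\varepsilon_n\to0$. Along a subsequence there are orthonormal coordinates $\mathbf R^{d_1}\times\mathbf R^{d_2}\times\mathbf R^{d_3}$, with possibly empty blocks, in which the following hold.

(a) $H=\operatorname{diag}(M,0,0)$ with $M$ positive definite.

(b) There are matrices $A_n=O_n\operatorname{diag}(I,D_n,\varepsilon_nI)$, where $O_n\to I$ are orthogonal and $D_n$ are positive diagonal with $D_n\to0$ and $\varepsilon_nD_n^{-1}\to0$, such that

$$|w|\le C\big(1+F_{\varepsilon_n}(A_nw)\big).\tag{4.3}$$

The functions $F_{\varepsilon_n}\circ A_n$ epi-converge to a function $\hat F$ whose domain has nonempty interior $W$.

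(c) There are a matrix $B$ and a continuous function $Q$ such that, for every $e\in\mathbf R^{d_1}$, the map

$$T_e(w)=\big(w_1+e,\ w_2+Be,\ w_3+Q(w_1+e,w_2+Be)-Q(w_1,w_2)\big)$$

sends $W$ into $W$, and on $W$

$$\hat F(T_ew)-\hat F(w)=\langle M^{-1}w_1,e\rangle+\tfrac12\langle M^{-1}e,e\rangle.\tag{4.4}$$

Proof. *Step 1: normalization.* By (2.2), $N(c,\varepsilon_n)$ contains the ball of radius $\varepsilon_n/\sqrt\Lambda$. Take its John ellipsoid. Along a subsequence the directions of the axes converge, and each semi-axis $\ell$ satisfies one of

$$\ell\asymp\varepsilon_n,\qquad\varepsilon_n\ll\ell\ll1,\qquad\ell\asymp1 .$$

These three cases define the blocks. We obtain $A_n$ of the stated form such that, with $S_n=\varepsilon_n(A_n^T)^{-1}$, the sets $S_n^{-1}N(c,\varepsilon_n)$ lie between two fixed balls centred at $0$. Note that $A_n\to\operatorname{diag}(I,0,0)$ and $S_n\to\operatorname{diag}(0,0,I)$.

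The conjugate of $F_{\varepsilon_n}\circ A_n$ is

$$G_n(\omega)=\varepsilon_n^{-2}\big[g(c+S_n\omega)-g(c)-\langle\theta,S_n\omega\rangle\big]\ge0 .$$

It is at most $1$ on a fixed ball, which gives (4.3). By Theorem 3.2 we may assume that $G_n$ epi-converges to some $G$. Put $\hat F=G^*$, and let $W^*$ be the interior of $\operatorname{dom}G$. Then $0\in W^*$.

Suppose that $W$ is empty. Since $\hat F\ge0=\hat F(0)$, the function $G$ then vanishes on a line through $0$. This line lies in $W^*$, so $G_n\to0$ on it. But $G_n(\omega)+G_n(-\omega)>1$ outside a fixed ball, a contradiction. This proves (b).

The functions $F_{\varepsilon_n}\circ A_n$ are therefore eventually bounded on a fixed ball. Consequently, for large $n$,

$$|v|\le C\big(1+|\omega|+G_n(\omega+v)+G_n(\omega-v)\big),\tag{4.5}$$

and the same holds for $G$.

By (2.1), $G_n(A_n^Tv)\to\frac12\langle Hv,v\rangle$. Hence $\mathbf R^{d_1}\times0\times0$ lies in $\operatorname{dom}G$, and so in $W^*$, and

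$$G(v_1,0,0)=\tfrac12\langle Hv,v\rangle.\tag{4.6}$$

With (4.5) this proves (a). It also follows that $W^*$ is invariant under translations in the first block.

*Step 2: good points.* Let $\mathcal K\subset W^*$ be compact. For some $m$ and all large $n$ we have $c+S_n\mathcal K\subset R_m(c,\varepsilon_n)$, because the $G_n$ are bounded on compact subsets of $W^*$. By (4.2), the measure of $\{\omega\in\mathcal K:c+S_n\omega\notin L_j\}$ tends to $0$ as $j\to\infty$, uniformly in large $n$. By Fatou's lemma, almost every $\omega\in W^*$ is *good*, in the sense that for some $j$,

$$u_n:=c+S_n\omega\in L_j\quad\text{for infinitely many }n.$$

Along these $n$, we have $u_n\to u:=c+(0,0,\omega_3)\in L_j$.

Every $\omega\in\operatorname{dom}G$ is a limit of points $\omega_n$ with $G_n(\omega_n)$ bounded. Multiplying by $\varepsilon_n^2$ and passing to the limit gives

$$c+(0,0,\omega_3)\in\Phi(c).\tag{4.7}$$

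So for a good point, $\nabla g(u)=\theta$ and $\Phi(u)=\Phi(c)$.

*Step 3: the first two blocks.* Let $\omega$ be good. Apply (2.1) at $u_n$ with the increment $\varepsilon_nO_n(p,0,0)$. Uniformity on $L_j$ shows that $p\mapsto G(\omega+(p,0,0))$ is a quadratic polynomial. Its Hessian is the first diagonal block of $H(u)$, which depends only on $\omega_3$.

By continuity, $G$ is quadratic in $\omega_1$ throughout $W^*$, with continuous coefficients. By Fubini's theorem and continuity, its Hessian in $\omega_1$ does not depend on $\omega_2$. In view of (4.6), on the slice $\omega_3=0$ of $W^*$,

$$G(\omega_1,\omega_2,0)=\tfrac12\langle M\omega_1,\omega_1\rangle+\langle b(\omega_2),\omega_1\rangle+\varphi(\omega_2),\qquad b(0)=0.$$

For every $w_1$, the function

$$\inf_{\omega_1}\big[G(\omega_1,\omega_2,0)-\langle\omega_1,w_1\rangle\big]=-\tfrac12\langle M^{-1}w_1,w_1\rangle+\langle M^{-1}b(\omega_2),w_1\rangle+\varphi_1(\omega_2)$$

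is convex in $\omega_2$, where $\varphi_1=\varphi-\frac12\langle M^{-1}b,b\rangle$. Letting $w_1$ tend to infinity in opposite directions shows that $b$ is linear. Write $M^{-1}b(\omega_2)=B^T\omega_2$.

The function $F_0(w_1,w_2)=\min_{w_3}\hat F(w)$ is the conjugate of $G(\cdot,\cdot,0)$. The supremum defining this conjugate may be restricted to the slice of $W^*$. Hence, for a convex function $f_0$,

$$F_0(w_1,w_2)=\tfrac12\langle M^{-1}w_1,w_1\rangle+f_0(w_2-Bw_1).\tag{4.8}$$

*Step 4: the third block.* If $c\pm v\in\Phi(c)$, then $v\in N(c,\varepsilon_n)$ for all $n$. So $S_n^{-1}v$ is bounded, and $v$ lies in the third block. Since $c$ is relatively interior to $\Phi(c)$, this and (4.7) show that $\Phi(c)-c$ spans exactly the third block. Let $\Omega\subset\mathbf R^{d_3}$ be its interior there. Then $0\in\Omega$.

Let $\omega\in\operatorname{dom}G$ with $\omega_3\in\Omega$. Call $G$ *ruled at* $\omega$ if there is an affine map $\lambda:\mathbf R^{d_3}\to\mathbf R^d$ such that $\lambda(\tau)_3=\tau$, $\lambda(\omega_3)=\omega$, and $G\circ\lambda$ is affine on $\Omega$.

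This property passes to limits, as follows. Let $G^i$ be either a subsequence of $G_n$ or the constant sequence $G$. Suppose that $\omega^i\to\omega$ and $G^i(\omega^i)\to G(\omega)$. Suppose also that $\lambda^i$ are such maps through $\omega^i$, and that $G^i\circ\lambda^i$ is eventually affine on each compact subset of $\Omega$. By (4.5) the $\lambda^i$ have bounded slopes. So do the nonnegative affine functions $G^i\circ\lambda^i$. Let $\lambda$ and $l$ be subsequential limits. Then $G\circ\lambda\le l$ on $\Omega$, with equality at the interior point $\omega_3$. Convexity forces equality on all of $\Omega$.

Now let $\omega$ be good. For large $n$ in its subsequence, the convex set $S_n^{-1}(\Phi(u_n)-c)$ has dimension $d_3$ and contains $\omega$, and $G_n$ is affine on it. Every point of $\Omega$ is a limit of points in the projections of these sets onto the third block. By convexity, these projections eventually contain any compact subset of $\Omega$. The sets are therefore graphs of affine maps over their projections, and $G$ is ruled at $\omega$.

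Any $\omega\in\operatorname{dom}G$ with $\omega_3=0$ is a limit of good points along which $G$ converges to $G(\omega)$: take them close to $(1-1/i)\omega$. So $G$ is ruled at all such points too.

*Step 5: conclusion.* Let $(w_1,w_2)$ be interior to $\operatorname{dom}F_0$. Choose $(\omega_1,\omega_2)\in\partial F_0(w_1,w_2)$, and let $w_3$ minimize $\hat F(w_1,w_2,\cdot)$. Then $G-\langle w,\cdot\rangle$ is minimal at $(\omega_1,\omega_2,0)$. It is affine along the ruling through this point, and hence constant there. So $\lambda(\tau)\in\partial\hat F(w)$ for every $\tau\in\Omega$, and

$$\hat F(w+(0,0,s))\ge\hat F(w)+h_\Omega(s),\qquad h_\Omega(s)=\sup_{\tau\in\Omega}\langle\tau,s\rangle .$$

The reverse inequality follows from (4.7) and $\hat F=G^*$.

Since $h_\Omega(s)>0$ for $s\ne0$, the minimizer $w_3=:Q(w_1,w_2)$ is unique. It is continuous, because $\hat F$ is closed and coercive and $F_0$ is continuous. Thus, over the interior of $\operatorname{dom}F_0$,

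$$\hat F(w)=\tfrac12\langle M^{-1}w_1,w_1\rangle+f_0(w_2-Bw_1)+h_\Omega\big(w_3-Q(w_1,w_2)\big).$$

The map $T_e$ is a homeomorphism of this open region and preserves the last two terms. This proves (c). ∎

## 5. CONVERGENCE THEOREMS

We first linearize the projected procedure over a bounded span of its natural time.

**Theorem 5.1.** Let $c$ be regular and $\varepsilon=\varepsilon_n\to0$. For each $n$ let $x_0,\dots,x_N\in K$ satisfy

$$x_{k+1}=\Pi\big(x_k-b_k(v_k-c+\xi_{k+1})\big),\qquad v_k\in\partial f(x_k),$$

where the $b_k$ are nonrandom, $\varepsilon^2/C\le b_k\le C\varepsilon^2$, and $\sum b_k\le C$. Let the $\xi_k$ be martingale differences with

$$\lim_{R\to\infty}\limsup_n\max_k\mathsf E\,|\xi_k|^2I_{\{|\xi_k|>R\}}=0,$$

and let $F_\varepsilon((x_0-\theta)/\varepsilon)$ be bounded in probability. Define

$$z_0=P(x_0-\theta),\qquad z_{k+1}=z_k-b_k(H^+z_k+P\xi_{k+1}).$$

Then $(x_N-\theta-z_N)/\varepsilon\to0$ in probability.

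Proof. We may round $\varepsilon$ to a power of $2$ and argue along a subsequence given by Theorem 4.1. Put $y_k=(x_k-\theta)/\varepsilon$. By restricting all expectations to an event in $\mathfrak F_0$, we may assume $F_\varepsilon(y_0)\le C$.

Write

$$\varepsilon(y_{k+1}-y_k)=-b_k(v_k-c+\xi_{k+1}+\nu_{k+1}),\tag{5.1}$$

where $\nu_{k+1}$ is an outer normal to $K$ at $x_{k+1}$. Both $|\nu_{k+1}|$ and $|y_{k+1}-y_k|/\varepsilon$ are at most $C(1+|\xi_{k+1}|)$. Put

$$U_k=v_k-c+(b_{k-1}/b_k)\nu_k,\qquad U_0=v_0-c.$$

Then $\mathsf E|U_k|^2\le C$ and $U_k/\varepsilon\in\partial F_\varepsilon(y_k)$.

*Step 1: a priori bounds.* Let $Z\subset\operatorname{dom}F_\varepsilon$ be closed and convex, and let $\psi=\frac12\operatorname{dist}(\cdot,Z)^2$. Its gradient $y-\Pi_Zy$ is $1$-Lipschitz. Let $I_k$ indicate that $y_k$ or $y_{k+1}$ lies outside $Z$.

Expand $\psi(y_{k+1})$ about $y_k$, and in the term containing $\nu_{k+1}$ replace $\nabla\psi(y_k)$ by $\nabla\psi(y_{k+1})$. Both errors are at most $Cb_k(1+|\xi_{k+1}|^2)I_k$. Summing, and using $\langle\nu_l,\nabla\psi(y_l)\rangle\ge0$, we get for $l\le N$

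$$\mathsf E\psi(y_l)+\sum_{k<l}b_k\mathsf E\langle U_k/\varepsilon,\,y_k-\Pi_Zy_k\rangle\le\mathsf E\psi(y_0)+C\sum_{k<l}b_k\mathsf E(1+|\xi_{k+1}|^2)I_k.\tag{5.2}$$

Each scalar product here is at least $F_\varepsilon(y_k)-F_\varepsilon(\Pi_Zy_k)$.

Fix $w^0\in W$ and put $y^0=A_nw^0$, so that $|y^0|$ and $F_\varepsilon(y^0)$ are bounded. The choices $Z=\{0\}$ and $Z=\{y^0\}$ give

$$\max_k\mathsf E|y_k|^2+\sum_kb_k\mathsf EF_\varepsilon(y_k)+\sum_kb_k\mathsf E|\langle U_k/\varepsilon,y_k-y^0\rangle|\le C.\tag{5.3}$$

From now on let $Z=\{F_\varepsilon\le R\}$, with $R$ so large that $y_0\in Z$. The scalar products in (5.2) are then nonnegative, and $\sum b_k\mathsf EI_k\le C/R+o(1)$. By uniform integrability,

$$\max_k\mathsf E\operatorname{dist}(y_k,Z)^2+\sum_kb_k\mathsf E|\langle U_k/\varepsilon,y_k-\Pi_Zy_k\rangle|\le\vartheta(R)+o(1),\tag{5.4}$$

where $\vartheta(R)\to0$ as $R\to\infty$. The sets $A_n^{-1}Z$ are bounded by (4.3), and $A_n\to P$. Therefore

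$$\max_k\mathsf E|y_k-Py_k|\to0.\tag{5.5}$$

*Step 2: use of the symmetry.* Fix $e\in\mathbf R^{d_1}$, identified with $(e,0,0)$, and fix $h,\eta\in(0,1)$. Put

$$p_k=(1-\eta)\Pi_Zy_k+\eta y^0 .$$

Then $F_\varepsilon(p_k)\le F_\varepsilon(y_k)+C\eta$. All limit points of $A_n^{-1}Z$ lie in $\{\hat F\le R\}$. So for large $n$, the points $A_n^{-1}p_k$ lie in a fixed compact subset of $W$. Define

$$q_k=A_nT_{he}(A_n^{-1}p_k)=p_k+hV+\varepsilon O_n(0,0,\chi_k),\qquad V=O_n(e,D_nBe,0).$$

Here $V\to e$, and $\chi_k$ is a bounded, uniformly continuous function of the first two blocks of $A_n^{-1}p_k$.

By (4.4) and uniform convergence on compact sets,

$$F_\varepsilon(q_k)-F_\varepsilon(p_k)\le h\langle H^+p_k,e\rangle+Ch^2+o(1).$$

The subgradient inequality between $y_k$ and $q_k$ now yields

$$h\langle U_k/\varepsilon,V\rangle\le h\langle H^+p_k,e\rangle+\langle U_k/\varepsilon,y_k-p_k\rangle-\langle U_k',\chi_k\rangle+C(h^2+\eta)+o(1),\tag{5.6}$$

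where $U_k'$ is the third block of $O_n^TU_k$. The constant does not depend on $R,\eta,h$.

*Step 3: averaging.* We claim that, for fixed $R,\eta,h$,

$$\max_l\mathsf E\Big|\sum_{k<l}b_k\langle U_k',\chi_k\rangle\Big|\to0.\tag{5.7}$$

We have $|p_{k+1}-p_k|\le C\varepsilon(1+|\xi_{k+1}|)$ and $\varepsilon D_n^{-1}\to0$. Hence $\chi_{k+1}-\chi_k\to0$ in $L^2$, uniformly in $k$. Divide the indices into groups of $J$ consecutive ones, with $J$ fixed. Freezing $\chi_k$ on each group changes the sum by $o(1)$ in $L^1$. So does dropping the first and last groups.

On a group starting at $i$, (5.1) gives

$$\sum b_kU_k=\varepsilon(y_i-y_{i+J})-\sum b_k\xi_{k+1}+b_{i-1}\nu_i-b_{i+J-1}\nu_{i+J}.$$

By (4.3), the third block of $O_n^Ty$ has norm at most $C\varepsilon(1+F_\varepsilon(y))$. Thus

$$\mathsf E\Big|\sum b_kU_k'\Big|\le C\varepsilon^2\big(\sqrt J+\mathsf EF_\varepsilon(y_i)+\mathsf EF_\varepsilon(y_{i+J})\big).$$

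There are at most $C/(J\varepsilon^2)$ groups. By (5.3), one of the $J$ possible alignments of the groups makes the sum of $\varepsilon^2\mathsf EF_\varepsilon$ over their endpoints at most $C/J$. So the upper limit in (5.7) is $O(J^{-1/2})$. Since $J$ is arbitrary, (5.7) follows.

*Step 4: conclusion.* Put

$$\Theta_l=\sum_{k<l}b_k\big[\langle U_k/\varepsilon,V\rangle-\langle H^+y_k,e\rangle\big].$$

Since $y_k-p_k=(1-\eta)(y_k-\Pi_Zy_k)+\eta(y_k-y^0)$, the estimates (5.3), (5.4), (5.6) and (5.7) give

$$\limsup_n\max_l\mathsf E(\Theta_l)_+\le C\Big(h+\frac{\eta+\vartheta(R)}h+\sqrt{\vartheta(R)}\Big).$$

Let $R\to\infty$ and $\eta\to0$, and then $h\to0$. Doing the same for $-e$, we get $\max_l\mathsf E|\Theta_l|\to0$.

Sum (5.1), take the scalar product with $V$, and let $e$ run through a basis. The vectors $y_l$ and $\sum_{k<l}b_k\xi_{k+1}/\varepsilon$ are bounded in $L^2$, and $V\to e$. Hence

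$$Py_l=Py_0-\sum_{k<l}b_k\big(H^+y_k+P\xi_{k+1}/\varepsilon\big)+o(1)$$

in $L^1$, uniformly in $l$. Gronwall's inequality and (5.5) complete the proof. ∎

**Theorem 5.2.** Let $c$ be regular, and let **A2** and **C3** hold. Define $Z_1=0$ and $Z_{n+1}=Z_n-a_n(H^+Z_n+P\xi_{n+1})$. Then the procedure (1.2) satisfies

$$\mathsf E|X_n-\theta|^2=O(a_n),\qquad\mathsf E|X_n-\theta-Z_n|=o(\sqrt{a_n}).$$

Proof. The projection is nonexpansive, so

$$\mathsf E|X_{k+1}-\theta|^2\le\mathsf E|X_k-\theta|^2-2a_k\mathsf EF_1(X_k-\theta)+Ca_k^2.\tag{5.8}$$

By (2.3) the right side is at most $(1-a_k/\Lambda)\mathsf E|X_k-\theta|^2+Ca_k^2$. The first assertion follows by induction. Likewise $\mathsf E|Z_n|^2=O(a_n)$.

Fix $T$, and sum (5.8) over those $k$ with $\sum_{j=k}^{n-1}a_j\in[T,T+1]$. This gives an index $n_0$ among them with $\mathsf EF_1(X_{n_0}-\theta)=O(a_n)$. Theorem 5.1 applies between $n_0$ and $n$, with $\varepsilon^2=a_n$.

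The linear solution in that theorem differs from $Z_n$ by at most $Ce^{-T/\Lambda}\sqrt{a_{n_0}}$ in $L^2$, with $C$ independent of $T$. The ratio $a_{n_0}/a_n$ tends to $1$ if $\alpha<1$. It is at most $e^{(T+1)/a}+o(1)$ if $\alpha=1$. Letting $T\to\infty$ proves the second assertion in probability, and the $L^2$ bounds give it in mean. ∎

For (1.1) put $\varepsilon(t)^2=a(t)/\delta(t)$ and $D(t)=\operatorname{dist}(X(t),K)$. Condition **A1** implies

$$\varepsilon(t)\to0,\qquad ta(t)\delta(t)\to\infty,\qquad\delta(t)^2=o(a(t)),\qquad a(t)=o(\varepsilon(t)^4).$$

**Theorem 5.3.** Let $c$ be regular for $f=0$, and let **R1**, **R2**, **A1** and **C1** hold. Then $X(t)\to\theta$ with probability one, and

$$\mathsf ED(t)^2=O(a(t)),\qquad\mathsf E|X(t)-\theta|^2=O(\varepsilon(t)^2).$$

Proof. Conditions **R1** and **C1** exclude explosion. The squared distance to $K$ has a Lipschitz gradient, so Itô's formula applies as an inequality after mollification. For large $t$, the drift of $D^2$ is at most

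$$-2\kappa aD^2+2a\delta|c|D+Ca^2(1+D^2)\le-\kappa aD^2+Ca^2,$$

where $a=a(t)$ and $\delta=\delta(t)$. This gives the first bound.

The drift of $|X-\theta|^2$ is at most

$$-2a\delta\langle c,\theta-\Pi X\rangle+2a\delta|c|D+Ca^2(1+D^2).\tag{5.9}$$

The last two terms have expectation $O(a^2)=O(a\delta\varepsilon^2)$. By (2.3),

$$2\Lambda\langle c,\theta-\Pi X\rangle\ge\tfrac12|X-\theta|^2-D^2,$$

and the second bound follows. Since $\int a^2\,\mathrm dt<\infty$, the supermartingale theorem shows that $|X-\theta|^2$ converges with probability one. The limit must be $0$. ∎

## 6. THE ASYMPTOTIC NORMALITY OF THE PROCEDURES

**Theorem 6.1.** Let $c$ be regular, and let **A2**, **C3** and **C4** hold. If $\alpha<1$, the procedure (1.2) satisfies

$$a_n^{-1/2}(X_n-\theta)\Rightarrow\mathcal N(0,\Sigma).$$

If $\alpha=1$, then $a_n^{-1/2}(X_n-\theta)$ and $n^{-1/2}\sum_{k\le n}(X_k-\theta)$ are asymptotically normal with mean zero. In the basis of (2.4), their covariances are respectively

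$$\frac{m_{ij}\Gamma_{ij}}{1-m_{ij}/a}\qquad\text{and}\qquad\frac{h_ih_j\Gamma_{ij}}{1-m_{ij}/a}.\tag{6.1}$$

Proof. By Theorem 5.2 we may replace $X_n-\theta$ by $Z_n$. For $\alpha=1$ this includes the sum, because $\sum_{k\le n}o(k^{-1/2})=o(\sqrt n)$.

Each quantity is then a weighted sum of the $\xi_k$, with nonrandom weights whose maximum tends to $0$. By **C3** and **C4**, the martingale central limit theorem applies. For $\alpha<1$ the covariance is a Riemann sum for the integral in (v).

For $\alpha=1$ and $h_i>0$, put $\lambda_i=a/h_i>1$. At $k=sn$, the weights of $-n^{-1/2}\xi_{k,i}$ in the two quantities tend to

$$\sqrt a\,s^{\lambda_i-1}\qquad\text{and}\qquad\frac{a(1-s^{\lambda_i-1})}{\lambda_i-1}.$$

Integrating the products of the $i$th and $j$th weights over $(0,1)$ gives (6.1). ∎

**Remark 6.1.** As $a\to\infty$, the covariance of the average tends to $H\Gamma H$, the optimal covariance in the settings of [5] and [7]. We do not claim that averaging attains it exactly when $\alpha<1$. The error $o(\sqrt{a_n})$ is too large for that conclusion.

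**Theorem 6.2.** Let $c$ be regular for $f=0$, and let **R1**, **R2**, **A1**, **C1** and **C2** hold. Then the procedure (1.1) satisfies

$$\sqrt{\delta(t)/a(t)}\,\big(X(t)-\theta\big)\Rightarrow\mathcal N(0,\Sigma).$$

Here $\theta$ maximizes $\langle c,\cdot\rangle$ on $K$, and $H$ is the Hessian of the support function of $K$ at $c$.

Proof. Fix $T>0$ and $\eta\in(0,1)$, and write $\varepsilon=\varepsilon(t)$. Integrating (5.9), we find a nonrandom $t_0$ such that

$$\int_{t_0}^ta\delta\,\mathrm ds\in[T,T+1],\qquad\mathsf E\langle c,\theta-\Pi X(t_0)\rangle\le C\varepsilon^2 .$$

We have $t_0/t\to1$. Choose $t_0<t_1<\dots<t_N=t$ so that all the integrals $\int_{t_k}^{t_{k+1}}a\delta\,\mathrm ds$ have the same value $b\sim\eta\varepsilon^2$. Put

$$\xi_{k+1}=\frac1b\int_{t_k}^{t_{k+1}}a\sigma\,\mathrm d\zeta,\qquad x_0=\Pi X(t_0),\qquad x_{k+1}=\Pi(x_k+bc-b\xi_{k+1}).$$

By Theorem 5.3, **C1** and **C2**, we have $\mathsf E|\sigma(s,X(s))-\sigma_0|^2\to0$. So the $\xi_k$ are, up to martingale differences that are $o(1)$ in $L^2$, independent Gaussian vectors with covariance $\Gamma/\eta+o(1)$.

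Theorem 5.1 gives $x_N-\theta=z_N+o_{\mathsf P}(\varepsilon)$. The initial value contributes $O(e^{-T/\Lambda})$ to $z_N/\varepsilon$ in $L^2$. The remainder is, up to $o(1)$, Gaussian with covariance $\Sigma+O(e^{-T/\Lambda})$. It therefore suffices to show that, for fixed $T$, the difference $(X(t)-x_N)/\varepsilon$ tends to $0$ in probability as $t\to\infty$ and then $\eta\to0$.

We use a comparison of Tanaka's type [15]. On $[t_k,t_{k+1}]$ let

$$Y(s)=\int_{t_k}^s(a\delta c\,\mathrm du-a\sigma\,\mathrm d\zeta),\qquad s_k=\sup|Y|,\qquad l_k=\int_{t_k}^{t_{k+1}}a|r(X)|\,\mathrm ds .$$

The process $X-Y$ has derivative $-ar(X)$. By **R1**, $|X-Y-x_k|^2$ grows by at most $2s_kl_k$ on this interval. The projection adds at most $2s_kD(t_{k+1})$. Hence

$$|X(t)-x_N|^2\le D(t_0)^2+2\sum s_kD(t_{k+1})+2\sum s_kl_k.\tag{6.2}$$

We have $N\le C/(\eta\varepsilon^2)$, $\mathsf Es_k^2\le C\eta\varepsilon^4$ and $\mathsf ED^2=o(\varepsilon^4)$. So the first two terms have expectation $o(\varepsilon^2)$, and the event $\{\max s_k\le\rho/2\}$ has probability tending to $1$.

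On this event, put $q=\Pi X(t_k)+(2s_k/\rho)(k_0-\Pi X(t_k))$. The ball of radius $2s_k$ about $q$ lies in $K$. By **R1**, $\langle r(X),X-Y-q\rangle\ge s_k|r(X)|$. Integrating gives

$$2s_kl_k\le|X(t_k)-q|^2\le C\big(D(t_k)^2+s_k^2\big).$$

We use this bound only when $s_k>\eta^{1/4}\varepsilon^2$, and obtain

$$\sum s_kl_k\le\eta^{1/4}\varepsilon^2\sum l_k+C\sum\big(D(t_k)^2+s_k^2I_{\{s_k>\eta^{1/4}\varepsilon^2\}}\big).$$

Condition **R1** gives $\rho|r(x)|\le\langle r(x),x-k_0\rangle$. Itô's formula for $|X-k_0|^2$ then shows that $\mathsf E\sum l_k\le C$, with $C$ independent of $\eta$. The fourth moment of the Gaussian part of $Y$ gives

$$\mathsf Es_k^2I_{\{s_k>\eta^{1/4}\varepsilon^2\}}\le C\varepsilon^4(\eta^{3/2}+o(1)).$$

Thus the expectation of (6.2) on the event above is at most $C\varepsilon^2(\eta^{1/4}+o(1))$, as required. ∎

The next example shows that the properties in Theorem 3.1 cannot replace regularity.

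**Example 6.1.** Take $K=[-1,1]^2$, $f(x)=\max(x_1^2/2,|x_2|)$, $c=0$, $\alpha<1$, and independent standard Gaussian $\xi_n$. Near $0$,

$$g(u)=\frac{u_1^2}{2(1-|u_2|)} .$$

So (2.1) holds with $H=\operatorname{diag}(1,0)$, and $0$ is relatively interior to $\Phi(0)=\{0\}\times[-1,1]$. Suppose that $y_n=X_{n,1}/\sqrt{a_n}$ tends in law to $\mathcal N(0,\frac12)$, as it would under Theorem 6.1.

The fourth-moment version of (5.8) gives $\mathsf E|X_n|^4=O(a_n^2)$. The product $X_{n,1}v_{n,1}$ is at most $X_{n,1}^2$, and it vanishes unless $|X_{n,2}|\le X_{n,1}^2/2$. The two coordinates are independent given $\mathfrak F_{n-1}$. Hence

$$\mathsf EX_{n,1}v_{n,1}\le a_n\mathsf E\,y_n^2\,p(y_n),\qquad p(y)=\mathsf P(|\xi_{n,2}|\le y^2/2)<1 .$$

By uniform integrability, the right side is eventually below $(\frac12-\beta)a_n$ for some $\beta>0$. The projection removes only $O(a_n^3)$ from the second moment. Therefore $\mathsf EX_{n+1,1}^2\ge\mathsf EX_{n,1}^2+\beta a_n^2$ for large $n$, which contradicts $\mathsf E|X_n|^2\to0$.

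If the plateau is a polytope, then $H=0$ almost everywhere, and Theorem 6.2 says only that the error is $o_{\mathsf P}(\varepsilon)$. On the line we can identify the finer scale. The limit comes from a reflected diffusion, as for the constrained procedures in [3]. The set $K$ is not used in the next statement.

**Theorem 6.3.** Let $d=1$ and $c=1$. Suppose that $r\le0$ to the left of $\theta$, that $r=0$ on some interval $[\theta-\rho,\theta]$, and that $r(x)\ge\kappa(x-\theta)$ for $x>\theta$. If **A1**, **C1** and **C2** hold with $\sigma_0\ne0$, then

$$\frac{\delta(t)}{a(t)}\big(\theta-X(t)\big)$$

converges in law to the exponential distribution with mean $\sigma_0^2/2$.

Proof. By [14, Theorem 4.1], $X(t)\to\theta$ with probability one under these assumptions. The drift of $(X-\theta)^2$ is at most $Ca^2(1+X^2)$, so $\mathsf EX^2$ is bounded. As in Theorem 5.3, $\mathsf E(X-\theta)_+^2=o(\varepsilon^4)$.

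Write $\varepsilon=\varepsilon(t)$. Apply Doob's inequality on the intervals $\{s\ge t/2:\int_s^ta\delta\le2^jR\varepsilon^2\}$, $j\ge0$. With probability at least $1-C/R$,

$$\Big|\int_s^ta\sigma\,\mathrm d\zeta\Big|\le R\varepsilon^2+\frac12\int_s^ta\delta\,\mathrm du\qquad\text{for all }s\in[t/2,t].$$

Start from the last time in $[t/2,t]$ at which $X\ge\theta$, or from $t/2$ if there is none. Since $r\le0$ to the left of $\theta$ and $\int_{t/2}^ta\delta\to\i\infty$, we conclude that $(\theta-X(t))/\varepsilon^2$ is bounded in probability.

Now measure time by $\tau=\varepsilon^{-2}\int a\delta\,\mathrm ds$, and consider a window of length $T$ ending at $t$. With probability tending to $1$, the process $Z=(\theta-X)/\varepsilon^2$ satisfies, uniformly on the window,

$$Z(\tau)=Z(0)-\tau+\sigma_0\tilde\zeta(\tau)+Y(\tau)+o_{\mathsf P}(1).$$

Here $\tilde\zeta$ is a Wiener process, and $Y$ is nondecreasing and grows only when $Z<0$.

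The negative part $Z_-$ tends to $0$ in probability at each time. Between the points of a finite grid it can grow by no more than the oscillation of $-\tau+\sigma_0\tilde\zeta$, up to $o_{\mathsf P}(1)$. Hence $\sup Z_-\to0$ in probability.

By continuity of the one-dimensional reflection map, $Z$ is uniformly close to Brownian motion with drift $-1$ and variance $\sigma_0^2$, reflected at $0$ and started from $Z(0)_+$. The tightness bound on this initial value does not depend on $T$. As $T\to\infty$, the reflected process tends to its stationary law, which is exponential with mean $\sigma_0^2/2$. ∎

## REFERENCES

[1] A. D. Alexandrov: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Annals, Math. Ser. *6* (1939), 3–35.

[2] J. Bolte, A. Daniilidis, A. S. Lewis: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. *36* (2011), 55–70.

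[3] R. Buche, H. J. Kushner: Rate of convergence for constrained stochastic approximation algorithms. SIAM J. Control Optim. *40* (2001), 1011–1041.

[4] L. A. Caffarelli, C. E. Gutiérrez: Real analysis related to the Monge–Ampère equation. Trans. Amer. Math. Soc. *348* (1996), 1075–1092.

[5] D. Davis, D. Drusvyatskiy, L. Jiang: Asymptotic normality and optimality in nonsmooth stochastic approximation. Ann. Statist. *52* (2024), 1485–1508.

[6] D. Drusvyatskiy, A. S. Lewis: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. *139* (2011), 2519–2527.

[7] J. C. Duchi, F. Ruan: Asymptotic optimality in stochastic optimization. Ann. Statist. *49* (2021), 21–48.

[8] G. Ewald, D. G. Larman, C. A. Rogers: The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika *17* (1970), 1–20.

[9] V. Fabian: On asymptotic normality in stochastic approximation. Ann. Math. Statist. *39* (1968), 1327–1332.

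[10] S. Friedman: On stochastic approximations. Ann. Math. Statist. *34* (1963), 343–346.

[11] C. Lemaréchal, F. Oustry, C. Sagastizábal: The $\mathcal U$-Lagrangian of a convex function. Trans. Amer. Math. Soc. *352* (2000), 711–729.

[12] B. T. Polyak, A. B. Juditsky: Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. *30* (1992), 838–855.

[13] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer, Berlin 1998.

[14] E. S. Sorour: Continuous stochastic approximation procedure for evaluating the point at which the regression function stops to be non-positive. Kybernetika *13* (1977), no. 6.

[15] H. Tanaka: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. *9* (1979), 163–177.
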